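# Multi-Stop Optimization with Vehicle-Customer Coordination in Linear and Near-Linear Time

Claude

*Autonomous unpublished manuscript*

A vehicle must meet $K$ slower customers in a given order, and each customer can walk a limited distance to the meeting point. Zhang, Jacquillat, Wang and Wang (2023) address this problem by coordinate descent, with no bound on the running time. This paper gives faster algorithms with worst-case guarantees, counted in operations on real numbers. First, in the Manhattan plane, we find an exact optimum in $O(K)$ operations. This solution minimizes all meeting times simultaneously. Second, in a Euclidean space of fixed dimension, we find a feasible route within a factor $1+\varepsilon$ of the optimal duration, deterministically, in $O(K\log(2K/\varepsilon))$ operations. The bound becomes $O(K\log(2/\varepsilon))$ when walking shortens the route by at most a constant factor. It rests on an interior point method for convex programs on a chain which, from a centered start, halves its optimality bound in amortized linear time. Previous near-linear methods are randomized and lose polylogarithmic factors. We also give a two-customer Euclidean instance on which the coordinate descent scheme stops at a suboptimal route.

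*Key words:* Vehicle-customer coordination; Floating targets; Touring regions; Interior point methods.

## 1. Introduction

When customers can walk toward a vehicle, the cost of a route is no longer a sum of known distances. Even for a fixed order of visits, the meeting points must be chosen jointly. An early meeting moves the vehicle forward, but it leaves later customers less time to walk. Zhang et al. (2023) call this problem *Multiple Stop Optimization with Vehicle-Customer Coordination* (MSO–VCC), and solve it for every candidate sequence in their routing algorithms.

Their main theorem states that repeated single-stop optimization reaches a global optimum of MSO–VCC, under the $\ell_1$ norm and under differentiable norms, among which they count $\ell_2$. It does not bound the number of iterations. Moreover, no norm is differentiable at zero, and we show that their scheme can fail under $\ell_2$ when two stops coincide. To our knowledge, the best worst-case bounds for either norm come from general solvers for programs of small treewidth (Dong et al. 2021, Gu and Song 2022). These solvers are approximate and randomized, and their bounds have the form $K\,\mathrm{polylog}(K)\log(1/\varepsilon)$, up to terms that depend on conditioning.

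Our main result (Theorem 1, Section 3) improves these guarantees in both spaces. It has three components.

- *An exact algorithm in the Manhattan space* (Section 4). The vehicle's options after $k$ visits are described by one time and one box. A forward pass and a backward pass then solve MSO–VCC in $O(K)$ operations, which is optimal.
- *Path following on a chain* (Section 5). For $n$ convex blocks of constant size, arranged in a chain and equipped with self-concordant barriers, we reduce the optimality bound of a centered point by a factor $\Gamma\ge2$ in $O(n\log\Gamma)$ operations. The method is deterministic and has no factor $\log n$.
- *A fast algorithm in the Euclidean space* (Section 6). We formulate MSO–VCC as a chain with an explicit centered point. In fixed dimension, this gives a $(1+\varepsilon)$-approximation in $O(K\log(2K/\varepsilon))$ operations, whatever the distances, walking speeds and walking limits.

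Throughout, we count arithmetic operations, comparisons and square roots on real numbers. We do not analyze bit complexity.

## 2. Literature Review

**Routing with flexible stops.** Gambella et al. (2018) introduce vehicle routing with floating targets, where the cost of a fixed sequence is a second-order cone program. Paradowski et al. (2026) derive closed-form lower and upper bounds on its meeting times in the Euclidean plane, and solve the cone program to obtain exact costs. Their lower bound uses the fact that a customer's range grows no faster than the vehicle moves. We use the same fact, and show that it yields an exact recursion under $\ell_1$. It is well known that coordinate descent can stall on nonsmooth problems; see Li and Klette (2011) for paths with coinciding vertices. Our counterexample is an instance of this phenomenon.

**Touring regions.** With static walking regions, MSO–VCC becomes the problem of touring a sequence of balls. Dror et al. (2003) tour convex polygons exactly, and Polishchuk and Mitchell (2005) treat balls by conic programming. For disjoint disks, Qi et al. (2023) obtain a $(1+\varepsilon)$-approximation in time $O(K\varepsilon^{-1/2}\log(1/\varepsilon)+1/\varepsilon)$. Their bounds for intersecting convex bodies are at least cubic in $K$. Casel et al. (2026) tour axis-aligned rectangles under $\ell_1$ in linear time. Our regions may overlap and grow over time, and under $\ell_1$ they are not axis-aligned.

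**Structured interior point methods.** Lazy updates of the Newton system go back to Karmarkar (1984). Cohen et al. (2021) and Lee et al. (2019) also update the centrality residuals lazily, and control them with an exponential potential. Dong et al. (2021), the work closest to our Section 5, combine this approach with nested dissection (George 1973), an implicit representation of the iterates, and random sketches that detect large changes. Gu and Song (2022) extend it to semidefinite programs.

We borrow the lazy residuals, the elimination tree and the implicit iterates from this literature, and make two changes. First, our potential is a barrier on the residuals, so only blocks near the edge of their neighborhood need fine updates. Barrier-type proximity measures appear, for another purpose, in Peng et al. (2002). Second, every tree node is updated lazily, under an exact test. The work then decays geometrically with the height in the tree.

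## 3. Multiple Stop Optimization with Vehicle-Customer Coordination

We work in $\mathbb R^d$ with a norm $\|\cdot\|$; Zhang et al. (2023) take $d=2$. A vehicle of speed $\bar S$ leaves $O$ at time $\bar v\ge0$, meets customers $1,\dots,K$ in order ($K\ge1$), and ends at $D$. Customer $k$ can leave home $H_k$ at time $0$, walks at speed $S_k\in(0,\bar S)$, and covers a distance of at most $W_k\in[0,\infty)$.

We measure time from the vehicle's departure, in units that make its speed one. With $\sigma_k=S_k/\bar S$ and $b_k=S_k\bar v$, the range of customer $k$ at time $v$ is
$$r_k(v)=\min\{W_k,\ b_k+\sigma_kv\}.$$
Let $M_k$ and $v_k$ be the location and time of stop $k$. The problem is
$$
\begin{aligned}
[\text{MSO–VCC}]\qquad v^*=\min\ &v_{K+1}\\
\text{s.t. }\ &M_0=O,\quad v_0=0,\quad M_{K+1}=D,\\
&\|M_k-M_{k-1}\|\le v_k-v_{k-1},&&k=1,\dots,K+1,\\
&\|M_k-H_k\|\le r_k(v_k),&&k=1,\dots,K.
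\end{aligned}
$$
Our results allow arbitrary $b_k\ge0$. The choice $b_k=W_k$ gives the problem of touring static, possibly overlapping, balls.

Proposition 1 shows that optimizing one stop at a time does not suffice. Proofs for this section and the next are in EC.1.

**Proposition 1.** *There is an instance in the Euclidean plane with $K=2$ and $v^*<92$ on which Algorithm 1 of Zhang et al. (2023), started from the customers' homes, returns a route of duration $100$. Every single-stop problem that it solves has a unique optimum.*

Our Euclidean algorithm uses only the following property of the norm.

**Assumption 1.** *The cone $\{(M,v):\|M\|<v\}$ has a $\nu_0$-self-concordant barrier $f$ with $f(-M,v)=f(M,v)$ and $f(\alpha X)=f(X)-\nu_0\log\alpha$ for $\alpha>0$. The norm, $\nabla f$ and $\nabla^2f$ can be evaluated in $O(1)$ operations.*

The $\ell_2$ norm satisfies it with $f=-\log(v^2-\|M\|_2^2)$ and $\nu_0=2$. So does any fixed polyhedral norm $\max_j|a_j\cdot M|$, with $f=-\sum_j\log(v^2-(a_j\cdot M)^2)$.

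Let $\Lambda_H\ge v^*$ be the length of the route $O,H_1,\dots,H_K,D$, on which nobody walks. Define $\chi=\min\{K,\Lambda_H/v^*\}$, with $\chi=1$ if $v^*=0$.

**Theorem 1.** *Fix the dimension and the norm.*

*(a) Under the $\ell_1$ norm in $\mathbb R^2$, or the $\ell_\infty$ norm in $\mathbb R^d$, MSO–VCC can be solved exactly in $O(K)$ operations. The solution minimizes each of $v_1,\dots,v_{K+1}$ over all feasible solutions.*

*(b) Under the $\ell_2$ norm, or any norm satisfying Assumption 1, and for any $\varepsilon\in(0,1]$, a deterministic algorithm returns a feasible solution with $v_{K+1}\le(1+\varepsilon)v^*$ in $O(K\log(2\chi/\varepsilon))$ operations.*

## 4. MSO–VCC in the Manhattan Space

The map $(x,y)\mapsto(x+y,x-y)$ turns the $\ell_1$ plane into the $\ell_\infty$ plane, so we work with $\ell_\infty$. A *box* is a product of nonempty compact intervals. For a box $B$ and $a\ge0$, let $B[a]$ be the box of points within distance $a$ of $B$. We treat $D$ as customer $K+1$, with $H_{K+1}=D$, $W_{K+1}=b_{K+1}=0$ and $\sigma_{K+1}=1/2$.

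Algorithm 1 meets each customer as early as possible. It keeps every location where this can be done, and chooses among them on the way back.

> **Algorithm 1** Exact MSO–VCC algorithm in the Manhattan space.
>
> 1. Set $\tau_0=0$ and $B_0=\{O\}$.
> 2. For $k=1,\dots,K+1$, set $\delta_k=\operatorname{dist}(H_k,B_{k-1})$ and
> $$\tau_k=\max\Big\{\tau_{k-1},\ \tau_{k-1}+\delta_k-W_k,\ \frac{\tau_{k-1}+\delta_k-b_k}{1+\sigma_k}\Big\},\qquad B_k=B_{k-1}[\tau_k-\tau_{k-1}]\cap\{H_k\}[r_k(\tau_k)].$$
> 3. Set $M_{K+1}=D$. For $k=K,\dots,0$, let $M_k$ be the coordinatewise projection of $M_{k+1}$ onto $B_k$.
> 4. Return the locations $M_k$ and the times $\tau_k$.

**Lemma 1.** *The sets $B_k$ are nonempty, and Algorithm 1 returns a feasible solution. Every feasible solution $(M_k,v_k)_k$ satisfies $v_k\ge\tau_k$ and $M_k\in B_k[v_k-\tau_k]$ for all $k$.*

Each customer requires $O(d)$ operations, so Lemma 1 proves Theorem 1(a). The same solution is optimal for every nondecreasing function of the stopping times. It also handles deadlines: the constraints $v_k\le\bar T_k$ can be met together if and only if $\tau_k\le\bar T_k$ for all $k$.

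## 5. Path Following on a Chain

### 5.1. Preliminaries

Let $n$ be a power of two. The variable $x=(x_0,\dots,x_n)$ consists of *joints* $x_i\in\mathbb R^m$, and *block* $i$ involves $\xi_i(x)=(x_{i-1},x_i)$. Each block has a bounded open convex set $\Omega_i\subset\mathbb R^{2m}$ with a $\nu$-self-concordant barrier $\phi_i$, where $\nu\ge1$. We consider the chain program
$$[\text{CP}]\qquad z^*=\inf\{c\cdot x_n:\ \xi_i(x)\in\Omega_i,\ i=1,\dots,n\}.$$
For a barrier $\phi$, let $\|\delta\|_\xi=(\delta\cdot\nabla^2\phi(\xi)\delta)^{1/2}$, and let $\|\cdot\|_\xi^*$ be the dual norm. Set
$$\rho=\frac1{100},\qquad \kappa=\frac{\rho}{2\sqrt\nu}.$$
A triple $(x,s,t)$, with $s_1,\dots,s_n\in\mathbb R^{2m}$ and $t>0$, is *balanced* if
$$\sum_{i=1}^n s_i\cdot\xi_i(y)=t\,c\cdot y_n\qquad\text{for all }y\in(\mathbb R^m)^{n+1}.\tag{1}$$
It is *centered* if, in addition, $x$ is feasible and $\|s_i+\nabla\phi_i(\xi_i(x))\|^*_{\xi_i(x)}\le\rho/2$ for all $i$.

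### 5.2. Algorithm

**Steps.** Block $i$ stores a *reference* $(\bar\xi_i,\bar s_i)$, which is a past value of $(\xi_i(x),s_i)$. Let $\|\cdot\|_i$ and $\|\cdot\|_i^*$ be the local norms of $\phi_i$ at $\bar\xi_i$, and define
$$G_i=\nabla^2\phi_i(\bar\xi_i),\quad e_i=\bar s_i+\nabla\phi_i(\bar\xi_i),\quad u_i=\frac{\|e_i\|_i^*}{\rho},\quad w_i=\frac1{1-u_i},\quad N=\Big(\sum_iw_i^4\Big)^{1/2}.$$
We will show that $u_i<1$ throughout, so that $w_i\ge1$ and $N^2\ge n$. Let $Q_i(\delta,h)=\frac12\|\delta\|_i^2+hw_i^2\,e_i\cdot\delta$. A *step of length* $h>0$ adds to $(x,s,t)$ the increments
$$\Delta x=\arg\min_y\Big\{\sum_iQ_i(\xi_i(y),h)+\kappa ht\,c\cdot y_n\Big\},\qquad \Delta s_i=-hw_i^2e_i-G_i\xi_i(\Delta x),\qquad\Delta t=\kappa ht.\tag{2}$$
This is a Newton step that raises $t$ and shrinks residual $i$ at rate $w_i^2$.

The *lag* $(\delta_i,g_i)$ of block $i$ is the sum of the pairs $(\xi_i(\Delta x),h)$ over the steps since its reference was last set. Thus
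$$\xi_i(x)=\bar\xi_i+\delta_i,\qquad s_i=\bar s_i-g_iw_i^2e_i-G_i\delta_i.\tag{3}$$
To *refresh* the block is to take these values as its new reference. We measure lags by the norm
$$|(\delta,g)|_i=\big(\|\delta\|_i^2+g^2w_i^4\big)^{1/2}.$$

**Tree.** The increments (2) are never written out. We place the blocks, in order, at the leaves of a complete binary tree. Node $a$ covers an interval $I_a$ of blocks, which has two end joints.

A *tag* at $a$ is a vector $p=(y,y',g)\in\mathbb R^{2m+1}$. Its *extension* gives the values $y,y'$ to the end joints, and chooses the inner joints to minimize $\sum_{i\in I_a}Q_i(\xi_i,g)$. Since each $G_i$ is positive definite, the extension is unique and linear in $p$. It assigns a pair $p[i]=(\xi_i,g)$ to each $i\in I_a$. Let $E_a(p)$ be the minimum value, and let $|p|_a^2=\sum_{i\in I_a}|p[i]|_i^2$.

Node $a$ holds a current tag $p_a$ and the following *data*:

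- the quadratic forms $E_a$ and $|\cdot|_a^2$;
- the numbers $\sum_{i\in I_a}w_i^4$ and $w_a=\max_{i\in I_a}w_i$;
- if $a$ is not a leaf, the linear map from a tag to the middle joint of its extension.

The data of a node follow from those of its children in $O(m^3)$ operations, by eliminating the middle joint. A node of height $j$, with $j=0$ at the leaves, has the *threshold*
$$\theta_a=\frac{\rho}{20}\cdot\frac{0.9^{\,j}}{w_a}.$$

> **Algorithm 2** Path following with lazy tree updates.
>
> *Initialization.* Take the references from a centered triple. Set all tags to zero and compute all data.
>
> *Step.*
> 1. Set $h=\theta_{\rm root}/N$, and let $(y,y')$ minimize $E_{\rm root}(y,y',h)+\kappa ht\,c\cdot y'$.
> 2. Set $p_{\rm root}=(y,y',h)$, $x_n\leftarrow x_n+y'$ and $t\leftarrow(1+\kappa h)t$. Call Open(root).
>
> *Open($a$).*
> 1. If $a$ is the leaf of block $i$, refresh the block with lag $p_a[i]$ and set $p_a=0$.
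> 2. Otherwise, let $y''$ be the middle joint of the extension of $p_a=(y,y',g)$. Add $(y,y'',g)$ to the left child's tag and $(y'',y',g)$ to the right child's tag. Set $p_a=0$. Open each child $b$ with $|p_b|_b\ge\theta_b$.
> 3. Recompute the data of $a$.
>
> *Output.* Open the root and all its descendants, ignoring the thresholds. Read $x$ from the references.

**Theorem 2.** *Start Algorithm 2 from a centered triple with parameter $t_0$. The parameter $t$ tends to infinity, and at most doubles in each step. Every iterate $x$ is feasible and satisfies*
$$c\cdot x_n\le z^*+\frac{4\nu n}{t}.$$
*A run that stops at parameter $t$ processes $O\big(n+n\sqrt\nu\,\log(t/t_0)\big)$ nodes in total. Each takes $O(m^3)$ operations and at most one evaluation of a block's gradient and Hessian.*

*Outline of the proof (the complete proof is in EC.2).* There are five claims.

1. If a block's lag is at most $\rho/w_i$, refreshing it preserves $u_i<1$ and changes $w_i$ by a controlled amount.
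2. The thresholds keep every lag this small.
3. With $\sum_iw_i$ as a potential, the sum of $hN^2$ over all steps is $O(n+n\sqrt\nu\log(t/t_0))$.
4. The number of openings at height $j$ is $O(0.94^{\,j})$ times this sum.
5. Small residuals in all blocks imply the optimality bound. $\square$

## 6. MSO–VCC in the Euclidean Space

This section applies to any norm satisfying Assumption 1. To use Theorem 2, we need a centered triple. We intersect each walking region with its mirror image through a chosen point, which makes the gradient of its barrier vanish at that point. Lemma 2 provides locations for which the mirror images do not cut off the optimum. Both lemmas below are proved in EC.3.

**Lemma 2.** *In $O(K)$ operations, one can either find a solution of duration zero, or find $L\in(0,v^*]$ and anchors $P_1,\dots,P_K\in\mathbb R^d$ with two properties. First, every optimal solution $(M_k^*,v_k^*)_k$ satisfies*
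$$\|2P_k-M_k^*-H_k\|\le\|M_k^*-H_k\|,\qquad k=1,\dots,K.\tag{4}$$
*Second, the length $\Lambda$ of the route $O,P_1,\dots,P_K,D$ satisfies $v^*\le\Lambda\le32\chi^2v^*$.*

**Auxiliary stops.** Cut each leg of the anchor route into the fewest equal pieces, at least one, of length at most $\Lambda/K$. There are at most $2K+1$ pieces in all. Each cut point becomes a stop with $W=b=2\Lambda$.

Next, add copies of $O$ at the start, until the number of legs is the least power of two $n\ge3K+1$. The origin, its copies and $D$ become stops with $W=b=0$. Every stop that is not a customer has $\sigma=1/2$, and its position on the anchor route is both its home and its anchor. Renumber all stops $0,\dots,n$. Then $n\le8K$, and stops $0,\dots,K$ are copies of $O$.

**Chain formulation.** Let
$$\eta=\frac{\varepsilon L}{4n},\qquad T=\frac{300\,\nu_0\Lambda}{K},\qquad X_k^0=\big(P_k,(k+1)T\big).$$
The joints are $X_k=(M_k,v_k)\in\mathbb R^{d+1}$, and the objective is $v_n$. Define
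$$
\begin{aligned}
\psi_k(M,v)&=f(M-H_k,\ W_k+\eta)+f(M-H_k,\ b_k+\sigma_kv+\eta),\\
\beta_k(X)&=\psi_k(X)+\psi_k(2X_k^0-X),\\
\phi_i(X_{i-1},X_i)&=\beta_{i-1}(X_{i-1})+\beta_i(X_i)+f(X_i-X_{i-1})-\mathbf 1_{\{i=1\}}\,\nu_0\log v_0.
\end{aligned}\tag{5}
$$

**Lemma 3.** *The barriers (5) define a chain program with $\nu=10\nu_0$ such that:*

*(i) $X^0$ belongs to an explicit centered triple with $t_0=K/(300\Lambda)$;*

*(ii) $z^*\le v^*$;*

*(iii) any feasible point yields, in $O(K)$ operations, a feasible MSO–VCC solution of duration at most $v_n+\varepsilon L/2$.*

*Proof of Theorem 1(b).* Unless Lemma 2 solves the instance, run Algorithm 2 from the triple in (i), and stop as soon as $t\,v_n\ge16\nu n/\varepsilon$. Theorem 2 and (ii) then give $v_n\le v^*+\varepsilon v_n/4$, so $v_n\le(1+\varepsilon/3)v^*$. By (iii), we obtain a feasible solution of duration at most $(1+\varepsilon/3+\varepsilon/2)v^*\le(1+\varepsilon)v^*$.

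By (iii) again, every iterate has $v_n\ge v^*-\varepsilon L/2\ge v^*/2$. The test therefore succeeds once $t\ge32\nu n/(\varepsilon v^*)$. At termination, $t/t_0=O(\nu\Lambda/(\varepsilon v^*))=O(\chi^2/\varepsilon)$. Theorem 2 bounds the work by $O(K\log(2\chi/\varepsilon))$. $\square$

**Remark 1.** Under $\ell_2$, we have $\nu_0=2$ in every dimension. If $d$ is part of the input, the same proof gives $O(d^3K\log(2\chi/\varepsilon))$ operations.

## 7. Conclusion

In the Manhattan plane, a fixed sequence of walking customers can be scheduled exactly in two passes, and one schedule is earliest for every customer. In a Euclidean space of fixed dimension, a relative error $\varepsilon$ costs $O(K\log(2K/\varepsilon))$ operations, without randomization or dependence on conditioning.

Algorithm 1 is simple enough to replace the multi-stop routine in Manhattan routing codes. The constants in Algorithm 2 are large, and we have not tested its practical speed. We also leave open whether the factor $\chi$ can be removed from Theorem 1(b) for all instances.

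## References

Casel K, Kisfaludi-Bak S, Kleist L, Lamme JSK, Oh E, Wang Y (2026) Touring a sequence of orthogonal polygons. arXiv:2605.07882.

Cohen MB, Lee YT, Song Z (2021) Solving linear programs in the current matrix multiplication time. *Journal of the ACM* 68(1).

Dong S, Lee YT, Ye G (2021) A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. arXiv:2011.05365.

Dror M, Efrat A, Lubiw A, Mitchell JSB (2003) Touring a sequence of polygons. *ACM Symposium on Theory of Computing*, 473–482.

Gambella C, Naoum-Sawaya J, Ghaddar B (2018) The vehicle routing problem with floating targets: Formulation and solution approaches. *INFORMS Journal on Computing* 30(3):554–569.

George A (1973) Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis* 10(2):345–363.

Gu Y, Song Z (2022) A faster small treewidth SDP solver. arXiv:2211.06033.

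Karmarkar N (1984) A new polynomial-time algorithm for linear programming. *Combinatorica* 4(4):373–395.

Lee YT, Song Z, Zhang Q (2019) Solving empirical risk minimization in the current matrix multiplication time. *Conference on Learning Theory*.

Li F, Klette R (2011) *Euclidean Shortest Paths: Exact or Approximate Algorithms* (Springer).

Nesterov Y (2004) *Introductory Lectures on Convex Optimization* (Kluwer).

Nesterov Y, Nemirovskii A (1994) *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM).

Paradowski M, Bhat A, Ren Z, Choset H (2026) An exact branch-price-and-cut algorithm for the vehicle routing problem with floating targets. arXiv:2611.34490.

Peng J, Roos C, Terlaky T (2002) *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms* (Princeton University Press).

Polishchuk V, Mitchell JSB (2005) Touring convex bodies: A conic programming solution. *Canadian Conference on Computational Geometry*.

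Qi B, Qi R, Chen X (2023) New approximation algorithms for touring regions. arXiv:2303.06759.

Zhang W, Jacquillat A, Wang K, Wang S (2023) Routing optimization with vehicle–customer coordination. *Management Science* 69(11):6876–6897.

---

## Appendix EC.1: Proofs for Sections 3 and 4

### Proof of Proposition 1

Take $O=D=(-40,30)$, $H_1=(0,-250)$, $H_2=(200,150)$ and $W_1=W_2=250$. Let $\bar S=1$, $S_1=S_2=1/2$ and $\bar v=500$. Both ranges then equal $250$ from the vehicle's departure onward. The point $P=(0,0)$ lies on the boundary of both walking disks.

The scheme first optimizes stop 1 between $O$ and $H_2$. Let $O'=(-40,-30)$. Any point $M\ne P$ of the first disk lies below the horizontal axis, so
$$\|O-M\|_2+\|M-H_2\|_2>\|O'-M\|_2+\|M-H_2\|_2\ge\|O'-H_2\|_2=300.$$
The point $P$ attains $300$, so $M_1=P$.

The scheme next optimizes stop 2 between $P$ and $D$. Since $D\cdot H_2<0$, the segment $[P,D]$ meets the second disk only at $P$, so $M_2=P$. Likewise, $[O,P]$ meets the first disk only at $P$. No further update moves either stop, and the route has duration $100$.

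However, $M_1=(-20,-1)$ and $M_2=(-10,20)$ are feasible, because $20^2+249^2$ and $210^2+130^2$ are both below $250^2$. This route has duration $\sqrt{1361}+\sqrt{541}+\sqrt{1000}<92$. $\square$

### Proof of Lemma 1

For boxes $B,B'$ and $a,a'\ge0$, a check in each coordinate gives
$$B[a][a']=B[a+a'],\qquad B[a]\cap B'[a]=(B\cap B')[a]\quad\text{if }B\cap B'\ne\emptyset.\tag{EC.1}$$
For $v\ge\tau_{k-1}$, the boxes $B_{k-1}[v-\tau_{k-1}]$ and $\{H_k\}[r_k(v)]$ intersect if and only if $\delta_k\le v-\tau_{k-1}+r_k(v)$. The least such $v$ is $\tau_k$. By induction, each $B_k$ is nonempty, and $B_{K+1}=\{D\}$.

The returned point $M_k$ lies in $B_k$. It is therefore within $r_k(\tau_k)$ of $H_k$, and within $\tau_k-\tau_{k-1}$ of its projection $M_{k-1}$ onto $B_{k-1}$. This proves feasibility.

Now take any feasible solution. The last statement holds for $k=0$; assume it for $k-1$. Then $v_k\ge\tau_{k-1}$ and
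$$M_k\in B_{k-1}[v_k-\tau_{k-1}]\cap\{H_k\}[r_k(v_k)].$$
These boxes intersect, so $a=v_k-\tau_k\ge0$. Since $\sigma_k\le1$, we have $r_k(v_k)\le r_k(\tau_k)+a$. By (EC.1),
$$M_k\in B_{k-1}[\tau_k-\tau_{k-1}][a]\ \cap\ \{H_k\}[r_k(\tau_k)][a]=B_k[a].\qquad\square$$

## Appendix EC.2: Proof of Theorem 2

We use standard properties of a $\nu$-self-concordant barrier $\phi$ on an open convex set $\Omega$ containing no line (Nesterov and Nemirovskii 1994, Chapter 2; Nesterov 2004, Sections 4.1–4.2). Its Hessian is positive definite, and the following hold for $\xi,\xi'\in\Omega$.

**(F1)** If $\lambda=\|\delta\|_\xi<1$, then $\xi+\delta\in\Omega$ and, for every $q$,
$$\|q\|^*_{\xi+\delta}\le\frac{\|q\|_\xi^*}{1-\lambda},\qquad\|\nabla\phi(\xi+\delta)-\nabla\phi(\xi)-\nabla^2\phi(\xi)\delta\|_\xi^*\le\frac{\lambda^2}{1-\lambda}.$$

**(F2)** $\|\nabla\phi(\xi)\|_\xi^*\le\sqrt\nu$ and $\nabla\phi(\xi)\cdot(\xi'-\xi)\le\nu$.

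**(F3)** $(\nabla\phi(\xi')-\nabla\phi(\xi))\cdot(\xi'-\xi)\ge\lambda^2/(1+\lambda)$, where $\lambda=\|\xi'-\xi\|_\xi$.

**(F4)** If $\delta$ is a recession direction of $\Omega$, then $\|\delta\|_\xi\le-\nabla\phi(\xi)\cdot\delta$.

**Claim 1.** *Suppose that $u_i<1$, $g_i\ge0$ and $|(\delta_i,g_i)|_i\le\rho/w_i$. Then $\xi_i(x)\in\Omega_i$. Refreshing block $i$ gives new values $u_i^+<1$ and $w_i^+$, with*
$$w_i^+-w_i\le-\tfrac14g_iw_i^4+\tfrac12g_i+6w_i^2\|\delta_i\|_i.\tag{EC.2}$$

Let $\lambda=\|\delta_i\|_i$ and drop the index $i$. Both $\lambda$ and $gw^2$ are at most $\rho/w\le\rho$. By (F1), $\bar\xi+\delta\in\Omega$. By (3), the new residual is
$$e^+=(1-gw^2)e+\big[\nabla\phi(\bar\xi+\delta)-\nabla\phi(\bar\xi)-G\delta\big].$$
Using (F1), $u<1$ and $\lambda\le\rho$, we get
$$u^+\le\frac{(1-gw^2)u}{1-\lambda}+\frac{\lambda^2}{\rho(1-\lambda)^2}\le(1-gw^2)u+\frac{\lambda}{1-\lambda}+\frac{\lambda}{(1-\lambda)^2}\le u-ugw^2+3\lambda.$$
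Put $\alpha=ugw^3\in[0,\rho]$ and $\gamma=3\lambda w\in[0,3\rho]$. Then $1-u^+\ge(1+\alpha-\gamma)/w>0$. Moreover,
$$(1+\alpha-\gamma)(1-\tfrac12\alpha+2\gamma)=1+\tfrac12\alpha(1-\alpha)+\gamma(1-2\gamma)+\tfrac52\alpha\gamma\ge1.$$
Hence $w^+-w\le w(-\frac12\alpha+2\gamma)=-\frac12guw^4+6w^2\lambda$. Finally, $uw^4=w^4-w^3\ge\frac12w^4-1$, because $\frac12w^4-w^3+1$ has minimum value $5/32$. This gives (EC.2).

**Claim 2.** *Algorithm 2 performs the steps (2), and the following hold between steps:*

*(i) the triple is balanced, and $u_i<1$ for all $i$;*

*(ii) $(\delta_i,g_i)=\sum_{a:\,i\in I_a}p_a[i]$ for all $i$;*

*(iii) all data are up to date, $p_{\rm root}=0$, and $|p_a|_a<\theta_a$ for all $a$.*

*Moreover, $|(\delta_i,g_i)|_i\le\rho/w_i$ at all times, and each step satisfies*
$$A:=\Big(\sum_i\|\xi_i(\Delta x)\|_i^2\Big)^{1/2}\le2\rho hN.\tag{EC.3}$$

Properties (i)–(iii) hold initially. Assume that they hold before a step. Whenever (ii) holds and $|p_a|_a\le2\theta_a$ for all $a$, we have
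$$|(\delta_i,g_i)|_i\le\sum_{a:\,i\in I_a}2\theta_a\le\frac{\rho}{10w_i}\sum_{j\ge0}0.9^{\,j}=\frac{\rho}{w_i}.\tag{EC.4}$$
In particular, (EC.4) holds before the step. By (3) and (F2), $\|s_i\|_i^*\le\sqrt\nu+3\rho\le2\sqrt\nu$.

The optimality condition in (2) reads
$$\sum_i\big(G_i\xi_i(\Delta x)+hw_i^2e_i\big)\cdot\xi_i(y)+\kappa ht\,c\cdot y_n=0\qquad\text{for all }y.$$
That is, $\sum_i\Delta s_i\cdot\xi_i(y)=\Delta t\,c\cdot y_n$, so the step preserves (1). Taking $y=\Delta x$ and using (1) before the step,
$$A^2=-h\sum_i(w_i^2e_i+\kappa s_i)\cdot\xi_i(\Delta x)\le h\big(\rho N+2\kappa\sqrt{\nu n}\big)A\le2\rho hNA.$$
This proves (EC.3).

By the definition of $E_{\rm root}$, the extension of the new root tag is $\Delta x$. Thus (ii) holds once this tag is placed. Also $|p_{\rm root}|_{\rm root}^2=A^2+h^2N^2$, so
$$\theta_{\rm root}=hN\le|p_{\rm root}|_{\rm root}\le2hN.\tag{EC.5}$$
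Hence (EC.4) holds just before the root is opened. It continues to hold during the openings, because a block's lag and norm change only when the lag is reset to zero.

An extension at a node restricts to extensions at its children. By linearity, passing a tag to the children therefore preserves (ii). When a leaf is opened, all its proper ancestors have zero tags, so its tag equals its lag. Claim 1 applies and gives $u_i^+<1$. The refresh affects only the data of that leaf and its ancestors. Their tags are then zero, so (ii) is preserved, and their data are recomputed before they are used again.

At the end of the step, opened nodes have zero tags. Their unopened children have tags below the threshold, and all other nodes are unchanged. This proves (iii) and completes the induction. By Claim 1, every iterate is feasible.

For the remaining claims, stop after any finite number of steps, and refresh all blocks as in the output phase. This does not change $(x,s,t)$. In sums over steps, $N$, $w_i$ and the norms take their values at the start of each step.

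**Claim 3.** $\displaystyle\sum_{\rm steps}hN^2\le16n+\frac{8n}{\kappa}\log\frac t{t_0}.$

Between two refreshes of block $i$, its weight and norm are constant. The number $g_i$ is the sum of the step lengths, and $\|\delta_i\|_i$ is at most the sum of the terms $\|\xi_i(\Delta x)\|_i$. Add (EC.2) over all refreshes of all blocks. The initial weights are at most $2$ and the final weights are positive, so
$$-2n\le\sum_{\rm steps}\Big(-\tfrac14hN^2+\tfrac12hn+6\sum_iw_i^2\|\xi_i(\Delta x)\|_i\Big).$$
By the Cauchy–Schwarz inequality and (EC.3), the last term is at most $6NA\le12\rho hN^2\le hN^2/8$. Hence $\sum hN^2\le16n+4n\sum h$.

Since $\kappa h\le1$, each step at most doubles $t$, and it increases $\log t$ by at least $\kappa h/2$. Thus $\sum h\le(2/\kappa)\log(t/t_0)$, which proves the claim.

**Claim 4.** *The number of openings during the steps is $O(\sum_{\rm steps}hN^2)$.*

For a step and a node $a$, let $\zeta_a^2=\sum_{i\in I_a}|(\xi_i(\Delta x),h)|_i^2$.

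Consider an opening of $a$, and the steps since its previous opening or since the start. During these steps, the references in $I_a$ and the tags strictly below $a$ have not changed. The proper ancestors of $a$ have zero tags at both ends of this period. By Claim 2(ii), $p_a[i]$ is therefore the sum of $(\xi_i(\Delta x),h)$ over these steps. The opening rule, or (EC.5) for the root, gives $\theta_a\le|p_a|_a$. By the triangle inequality, $\sum\zeta_a/\theta_a\ge1$ over these steps. Hence $a$ is opened at most $\sum_{\rm steps}\zeta_a/\theta_a$ times in total.

The $n2^{-j}$ nodes of height $j$ partition the blocks. In any step, they satisfy $\sum_a\zeta_a^2\le(2hN)^2$ by (EC.5), and $\sum_aw_a^4\le N^2$. Hölder's inequality and $n\le N^2$ give
$$\sum_a\zeta_aw_a\le\Big(\sum_a\zeta_a^2\Big)^{1/2}\Big(\sum_aw_a^4\Big)^{1/4}\big(n2^{-j}\big)^{1/4}\le2\cdot2^{-j/4}\,hN^2.$$
The number of openings at height $j$ is thus at most
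$$\frac{40}{\rho}\Big(\frac{2^{-1/4}}{0.9}\Big)^{j}\sum_{\rm steps}hN^2.$$
Since $2^{-1/4}/0.9<0.94$, summing over $j$ proves the claim.

Initialization and output process $O(n)$ nodes, and each step opens the root. Claims 3 and 4 therefore give the stated work bound. They also bound the number of steps in terms of $t$, so $t\to\infty$.

**Claim 5.** $c\cdot x_n\le z^*+4\nu n/t$.

Let $x'$ be feasible. Fix $i$, and put $\xi=\xi_i(x)$, $\delta=\xi_i(x')-\xi$ and $\lambda=\|\delta\|_\xi$. At the midpoint, (F2) and (F3) give
$$\nabla\phi_i(\xi+\tfrac12\delta)\cdot\delta\le2\nu,\qquad\big(\nabla\phi_i(\xi+\tfrac12\delta)-\nabla\phi_i(\xi)\big)\cdot\delta\ge\frac{\lambda^2}{2+\lambda}\ge\lambda-2.$$
After the final refresh, $s_i=e_i-\nabla\phi_i(\xi)$ with $\|e_i\|_\xi^*<1$. Therefore
$$-s_i\cdot\delta\le\nabla\phi_i(\xi)\cdot\delta+\lambda\le2\nu+2\le4\nu.$$
Summing over $i$ and using (1) gives $t\,c\cdot(x_n-x_n')\le4\nu n$. Taking the infimum over $x'$ completes the proof of Theorem 2. $\square$

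## Appendix EC.3: Proofs for Section 6

### Proof of Lemma 2

We begin with a crude estimate of $v^*$; Qi et al. (2023) use one of the same quality for static regions. Let $d_k=\|H_k-O\|$ and
$$L_k=\max\Big\{0,\ d_k-W_k,\ \frac{d_k-b_k}{1+\sigma_k}\Big\},\qquad L=\max\{\|D-O\|,L_1,\dots,L_K\},\qquad V=2(K+1)L.$$
Here $L_k\le d_k$ is the least $v\ge0$ with $d_k\le v+r_k(v)$. Every feasible $v_k$ satisfies this inequality, so $L\le v^*$.

Conversely, place stop $k$ on the segment $[O,H_k]$ at distance $L_k$ from $O$, and set $v_k=2kL$ for all $k$. This solution is feasible, so $v^*\le V$. If $L=0$, it has duration zero. Assume now that $L>0$.

We consider two families of anchors. The first is $P_k=H_k$. It satisfies (4), and its route has length $\Lambda_H\ge v^*$.

In the second, $P_k=H_k$ if $d_k\le2V$, and $P_k=O+V(H_k-O)/d_k$ otherwise. In the latter case, $\|M_k^*-O\|\le V$ gives
$$\|2P_k-M_k^*-H_k\|\le\|2P_k-O-H_k\|+V=d_k-V\le\|M_k^*-H_k\|,$$
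so (4) holds. This route either is the route through the homes, or visits a point at distance $V$ from $O$. In both cases its length is at least $v^*$. All its vertices lie within $2V$ of $O$, so its length is at most $4V(K+1)\le32K^2v^*$.

Keep the family with the shorter route. Then $v^*\le\Lambda\le\min\{\Lambda_H,32K^2v^*\}\le32\chi^2v^*$. $\square$

### Proof of Lemma 3

**Feasibility and statement (ii).** Let $R_k=\{(M,v):\|M-H_k\|\le r_k(v)\}$. This set is convex, and it lies in the domain of $\psi_k$, which is $\{\|M-H_k\|<r_k(v)+\eta\}$.

Take an optimal MSO–VCC solution, and extend it to $X_k^*=(M_k^*,v_k^*)$, $k=0,\dots,n$. Copies of $O$ receive $(O,0)$, and each cut point receives the location and time of the preceding stop. At a cut point, $\|M_k^*-H_k\|\le v^*+\Lambda\le2\Lambda$. Hence $X_k^*\in R_k$ for all $k$.

Inequality (4) holds at all stops, since $P_k=H_k$ at those that are not customers. Also $(k+1)T\ge v_k^*$: we have $v_k^*=0$ for $k\le K$, and $(k+1)T\ge\Lambda\ge v^*$ for $k>K$. As $r_k$ is nondecreasing, $2X_k^0-X_k^*\in R_k$. By convexity, $X_k^0\in R_k$. Thus $X_k^0$ and $X_k^*$ both lie in the domain of $\beta_k$.

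The remaining constraints are $\|M_i-M_{i-1}\|<v_i-v_{i-1}$ and $v_0>0$. The point $X^0$ satisfies them, because $\Lambda/K<T$, and $X^*$ satisfies them weakly. Every point of the segment $[X^0,X^*)$ is therefore feasible, which proves (ii).

**Barriers.** Self-concordant barriers are preserved by affine substitution, and their parameters add under summation. Each $\phi_i$ is a sum of at most ten barriers of parameter $\nu_0$. The domain of $\psi_k$ bounds $M$, and bounds $v$ from below because $\sigma_k>0$. Its mirror image bounds $v$ from above. Hence each $\phi_i$ has a bounded domain.

**Statement (i).** Let $c=(0,1)\in\mathbb R^d\times\mathbb R$ and $t_0=\nu_0/T=K/(300\Lambda)$. Set
$$s_1=t_0(0,c),\qquad s_i=t_0(-c,c)\quad\text{for }i\ge2.$$
The sum in (1) telescopes, so $(X^0,s,t_0)$ is balanced.

Put $Z=(0,T)$ and $Z_i=X_i^0-X_{i-1}^0=(U_i,T)$, where $\|U_i\|\le\Lambda/K$. The symmetry and homogeneity of $f$ give $\nabla f(Z)=-t_0c$. By construction, $\nabla\beta_k(X_k^0)=0$. The term $-\nu_0\log v_0$ has gradient $-t_0c$ at $X_0^0$. For every $i$, it follows that
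$$s_i+\nabla\phi_i(\xi_i(X^0))=(-q_i,q_i),\qquad q_i=\nabla f(Z_i)-\nabla f(Z).$$
The Hessian of $\phi_i$ dominates that of its term $f(X_i-X_{i-1})$. The dual norm of this residual is thus at most $\|q_i\|^*_{Z_i}$, where the local norms now refer to $f$.

The vectors $(\pm U_i,\|U_i\|)$ are recession directions of the cone. By (F4), each has local norm at most $t_0\|U_i\|\le1/300$ at $Z$. Half their difference is $Z_i-Z$, so $\lambda=\|Z_i-Z\|_Z\le1/300$. By (F1),
$$\|q_i\|^*_{Z_i}\le\frac1{1-\lambda}\Big(\lambda+\frac{\lambda^2}{1-\lambda}\Big)=\frac{\lambda}{(1-\lambda)^2}<\frac1{200}=\frac\rho2.$$
The triple is therefore centered.

**Statement (iii).** At a feasible point, all times are positive, so $r_k(v_k)\ge0$. Also $\|M_k-H_k\|<r_k(v_k)+\eta$. Move each $M_k$ toward $H_k$ by $\min\{\eta,\|M_k-H_k\|\}$, and replace $v_k$ by $v_k+2k\eta$.

All walking constraints now hold exactly, and in particular $M_0=O$ and $M_n=D$. Each leg is longer by at most $2\eta$ and has $2\eta$ more time. Set the departure time to zero, and delete the cut points and the extra copies of $O$. By the triangle inequality, the result is feasible for MSO–VCC. Its duration is $v_n+2n\eta=v_n+\varepsilon L/2$. $\square$
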